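# Multi-step Krasnosel'skiĭ–Mann Algorithms with Few Restarts: A 3/4 Barrier for Prescribed Weights and the Gain from Adaptive Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much adaptive weights can improve a multi-step Krasnosel'skiĭ–Mann (KM) algorithm for an $\alpha$-averaged nonexpansive operator $T$ on a real Hilbert space, where $\alpha\in(0,1)$. The algorithms considered spend $N$ evaluations of $T$ on $r$ runs of the Picard iteration. Each new starting point, and the output, is an affine combination of earlier iterates. Our main result is a lower bound. For any list of $M$ such algorithms with prescribed real weights, of any sign and size, there is one piecewise affine operator on which all of them have residual at least $c_\alpha5^{-r}M^{-1/2}N^{-3/4}$, starting at distance one from a fixed point. For each fixed $r\ge2$ and all $M\le N^{1/2-2^{1-r}}$, this order is attained by restarting from adaptively selected window averages. Thus, for fixed $r\ge 2$, prescribed weights stop at the exponent $3/4$, whereas adaptive weights reach $1-2^{-r}$. The optimal order $O(1/N)$ requires $\Omega(\log N)$ runs with prescribed weights, but adaptive weights attain it with $\lceil\log_2\log_2N\rceil$ runs. With this number of runs, $(\frac12+o(1))\log_2N$ bits of adaptivity are necessary and sufficient.

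**Key words.** multi-step Krasnosel'skiĭ–Mann algorithm, adaptive weights, restarting, fixed-point residual, lower bound

**AMS subject classifications.** 47H09, 47J26, 65K05, 90C25, 90C60

## 1. Introduction

Many methods for convex optimization and image processing repeat a single averaged nonexpansive operator [3, 6, 18]. Let $\mathcal H$ be a real Hilbert space. We consider the problem
$$\text{find } x\in\mathcal H\ \text{ such that }\ x=Tx,$$
where $T=(1-\alpha)I+\alpha U$, the operator $U$ is nonexpansive, and $\alpha\in(0,1)$. The starting point $x^0$ lies within distance $D$ of a fixed point, and accuracy is measured by the residual $\|Tx-x\|$.

The Picard iteration of $T$ is the KM iteration of $U$ with constant relaxation $\alpha$. Its worst-case residual after $N$ steps has order $D/\sqrt N$ [3, 9]. The Halpern iteration [10, 16] and the Fast KM algorithm [4] improve this to $O(D/N)$. Both modify every step, using coefficients fixed in advance.

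Another line of work lets the iterates determine the coefficients. S. He et al. [11] chose the Halpern parameter in this way. Y. He, Li, Lin and Han [12] introduced the two-step KM algorithm (TKMA)
$$x^{k+1}=(1-t)T^2x^k+t(1+\theta_k)Tx^k-t\theta_kx^k,\tag{1.1}$$
in which $\theta_k$ is computed from $x^k$, $Tx^k$ and $T^2x^k$. They proved weak convergence for suitable $t$. They also proved $\|x^{k+1}-x^k\|=o(1/\sqrt k)$ when $\alpha\le1/2$ and $\{\theta_k\}$ has bounded variation. Their experiments favor the adaptive rule over the Halpern and Fast KM algorithms. Local rates for related two-step filters are studied in [22].

The existing worst-case theory gives no advantage to adaptivity. Park and Ryu [20] showed that, in high dimension, no deterministic method improves on the bound of the Halpern iteration. Jia, Shehu and Yao [15] reached the same conclusion for Anderson-type methods on an explicit linear problem. These results allow a correction at every step.

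An algorithm of the form (1.1) instead runs the Picard iteration for a while and then restarts from a combination of the points obtained. Longer runs appear in restarted averaging for linear programming [1] and in periodic extrapolation for gradient descent [17]. This leads to our question: *when restarts are few, can adaptive weights do something that no prescribed weights can do?*

We show that they can, and we measure the gain by the number $M$ of different weight schedules that a method may end up using. The contributions are as follows.

- $(i)$ For every list of $M$ prescribed schemes with $N$ evaluations and $r$ runs, we find one operator on which all of them have residual at least $2^{-11}\alpha5^{-r}M^{-1/2}(N+1)^{-3/4}D$ (Theorem 5.1). The weights may be negative and arbitrarily large, and they may involve all earlier runs. This is the main result.
- $(ii)$ We give a matching algorithm. For fixed $\alpha$ and $r\ge2$, the optimal residual has order $M^{-1/2}N^{-3/4}D$ throughout the range $1\le M\le N^{1/2-2^{1-r}}$. In this range, each bit of adaptivity is worth a factor $\sqrt2$. With three runs, prescribed weights give $N^{-3/4}$ at best, while adaptive weights give $N^{-7/8}$.
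- $(iii)$ We obtain an exponential separation in the number of runs. The order $O(D/N)$ needs at least $\frac14\log_5N-O(1)$ runs with prescribed weights, and is reached in $\lceil\log_2\log_2N\rceil$ runs with adaptive ones.

To our knowledge, this is the first separation in worst-case exponent between adaptive and prescribed coefficients for nonexpansive fixed-point problems. The closest result concerns gradient descent on smooth convex functions. There the silver rate is optimal for prescribed step sizes [14], and adaptive step sizes beat it [13].

Several tools have precedents. The averaging inequality in Lemma 3.1 is of the type used in nonlinear ergodic theory [2]. It corresponds to the transportation formula for enlargements of monotone operators [5, 19]. Doubly exponential schedules are familiar from batched bandit problems [21]. The lower bound starts from a shift operator, as in [20]. It uses a contraction rule modelled on Dirichlet forms [7] and a hybrid argument in the sense of [8].

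Section 2 defines the class of algorithms. Section 3 develops the adaptive algorithm, and Section 4 analyzes its rate. Section 5 proves the lower bound and the separation. Section 6 concludes.

## 2. Multi-step formulations of fixed-point algorithms

Throughout, $\mathbb N=\{0,1,\dots\}$. We recall a standard characterization of averaged operators.

**Lemma 2.1** ([3, Proposition 4.35]). *An operator $T$ is $\alpha$-averaged nonexpansive if and only if, for all $x,y\in\mathcal H$,*
$$\|Tx-Ty\|^2+\tfrac{1-\alpha}{\alpha}\|(I-T)x-(I-T)y\|^2\le\|x-y\|^2.$$

**Definition 2.2.** An *$(N,r)$-scheme* consists of lengths $n_0,\dots,n_{r-1}\in\mathbb N$ with $\sum_in_i\le N$ and real weights $w_{k,i,j}$. Given $T$ and $x^0$, it computes
$$x^k=\sum_{i=0}^{k-1}\sum_{j=0}^{n_i}w_{k,i,j}\,T^jx^i,\qquad k=1,\dots,r,\tag{2.1}$$
and outputs $x^r$. For each $k$, the weights are required to sum to one. The Picard sequence starting at $x^i$ is called *run $i$*.

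The lengths and weights of a scheme do not depend on $T$ or $x^0$. Iteration (1.1) with prescribed $\theta_k$ is a scheme with $n_i=2$. More generally, consider any method
$$z^{n}=z^0+\sum_{i<n}\gamma_{n,i}(Tz^i-z^i),\qquad n=1,\dots,N,$$
with fixed coefficients. It is an $(N,r)$-scheme if $z^n=Tz^{n-1}$ for all but at most $r-1$ indices $n<N$. A step with a different relaxation counts as a restart.

**Definition 2.3.** A method *has at most $M$ branches* if there is a list of at most $M$ $(N,r)$-schemes such that, on every problem, its output is the output of one of them. We call $\log_2M$ its number of *bits of adaptivity*. We set
$$E_\alpha(N,r,M):=\inf_{\text{lists}}\ \sup_{(\mathcal H,T,x^0)}\ \min_{\text{schemes in the list}}\|Tx^r-x^r\|,$$
where the supremum is over $\alpha$-averaged $T$ having a fixed point within distance one of $x^0$.

The minimum allows the scheme to be chosen with full knowledge of $T$. A lower bound on $E_\alpha$ therefore applies to every selection rule, deterministic or random. Our upper bounds use a rule that sees only the iterates. The case $M=1$ is that of prescribed weights.

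The question is a nonlinear one. If $T$ is affine, the mean of $x^0,\dots,T^{N-1}x^0$ already has residual at most $2D/N$.

## 3. Multi-step KM algorithm with adaptive windows

In this section we derive a rule for selecting the restart point. We say that $x$ has *growth $(a,b)$*, where $a,b\ge0$, if
$$\|T^nx-x\|\le na+\sqrt n\,b\qquad\text{for all }n\in\mathbb N.$$

Fix $x\in\mathcal H$ and an integer $L\ge1$, and put $y_i:=T^ix$. For $p\in\mathbb N$, define
$$\bar y_p:=\frac1L\sum_{i=pL}^{pL+L-1}y_i,\qquad v_p:=\frac{y_{pL+L}-y_{pL}}L,\qquad e_p:=\langle v_p,\ 2\bar y_p+v_p-y_{pL}-y_{pL+L}\rangle.\tag{3.1}$$

**Lemma 3.1.** *If $T$ is nonexpansive, then the following hold:*

- $(i)$ *$e_p\ge0$, and $\bar y_p$ has growth $(\|v_p\|,\sqrt{e_p})$;*
- $(ii)$ *$\|v_p\|\le\|y_L-y_0\|/L$ and $\sum_{p\ge0}e_p\le L^{-2}\sum_{l=1}^{L-1}\|y_l-y_0\|^2$.*

*Proof.* Let $W:=\{pL,\dots,pL+L-1\}$, and write $\bar y,v,e$ for $\bar y_p,v_p,e_p$. The mean of $y_{i+1}$ over $i\in W$ is $\bar y+v$. Hence, for every $z$,
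$$\frac1L\sum_{i\in W}\|z-y_i\|^2=\|z-\bar y\|^2+V,\qquad\frac1L\sum_{i\in W}\|z-y_{i+1}\|^2=\|z-\bar y-v\|^2+V^+.\tag{3.2}$$
Here $V:=L^{-2}\sum_{i<j\in W}\|y_i-y_j\|^2$, and $V^+$ is the same sum with both indices increased by one. Taking $z=\bar y$ and subtracting gives $V-V^+=e$. Therefore
$$e=\frac1{L^2}\sum_{i<j\in W}\delta_{i,j},\qquad\delta_{i,j}:=\|y_i-y_j\|^2-\|y_{i+1}-y_{j+1}\|^2\ge0.\tag{3.3}$$

Averaging $\|Tz-y_{i+1}\|^2\le\|z-y_i\|^2$ over $W$ and using (3.2), we get
$$\|Tz-\bar y-v\|^2\le\|z-\bar y\|^2+e.$$
Thus $d_n:=\|T^n\bar y-\bar y\|$ satisfies $d_{n+1}\le\|v\|+\sqrt{d_n^2+e}$. The triangle inequality in $\mathbb R^2$ gives $\sqrt{(c+\sqrt{ne})^2+e}\le c+\sqrt{(n+1)e}$ for $c\ge0$. Item $(i)$ follows by induction.

The bound on $v_p$ follows from nonexpansiveness. For each $l$, telescoping gives $\sum_{i\ge0}\delta_{i,i+l}\le\|y_l-y_0\|^2$. Since the windows are disjoint, summing (3.3) over $p$ proves $(ii)$. ∎

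By item $(ii)$, some of the first few windows has a small value of $e_p$. Which one it is depends on $T$. This suggests the following algorithm.

---

**Adaptive multi-step KM algorithm (AMKMA)**

**Input:** $x^0$; integers $N$ and $r\ge2$; window lengths $L_1,\dots,L_{r-1}$; window counts $M_1=1,M_2,\dots,M_{r-1}$.

**for** $k=1,\dots,r-1$

1. Compute $y_i=T^ix^{k-1}$ for $0\le i\le L_kM_k$.
2. With $L=L_k$ in (3.1), choose $p\in\{0,\dots,M_k-1\}$ minimizing $e_p$.
3. Set $x^k=\bar y_p$.

**Output:** $x^r=T^{\lceil N/4\rceil}x^{r-1}$.

---

AMKMA does not use $\alpha$ or $D$. It needs one inner product per window and stores a constant number of vectors. It has at most $\prod_kM_k$ branches.

**Proposition 3.2.** *The point $x^1$ has growth $(2D/L_1,\ 2D/\sqrt{L_1})$. If $2\le k\le r-1$ and $x^{k-1}$ has growth $(a,b)$, then $x^k$ has growth*
$$\left(a+\frac b{\sqrt{L_k}},\quad\frac{a\sqrt{L_k/3}+b/\sqrt2}{\sqrt{M_k}}\right).\tag{3.4}$$

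*Proof.* The first claim follows from Lemma 3.1 and $\|T^lx^0-x^0\|\le2D$. For the second, write $L=L_k$. Minkowski's inequality gives
$$\frac1L\Big(\sum_{l<L}(la+\sqrt l\,b)^2\Big)^{1/2}\le a\sqrt{L/3}+b/\sqrt2.$$
The selected $e_p$ is at most $M_k^{-1}\sum_pe_p$, so Lemma 3.1 yields (3.4). ∎

## 4. Convergence rate analysis

In this section $T$ is $\alpha$-averaged, $\alpha\in(0,1)$, and $\gamma:=1-\alpha$. We first convert a growth bound into a residual bound for the last run.

**Lemma 4.1.** *If $x$ has growth $(a,b)$, then for $n\ge1$,*
$$\|T^{n+1}x-T^nx\|^2\le2a^2+\frac{8b^2}{\sqrt{\gamma n}}.$$

*Proof.* Put $u_i:=T^{i+1}x-T^ix$ and $h_i:=\|u_i\|^2-2a^2$. Then $h_0\le2b^2$, and Lemma 2.1 gives $\gamma\|u_{i+1}-u_i\|^2\le h_i-h_{i+1}$.

Consider the block $s\le i<s+l$. The mean of the $u_i$ over the block has norm at most $a+b/\sqrt l$. For $i<j$ in the block, the Cauchy–Schwarz inequality gives $\|u_i-u_j\|^2\le(j-i)(h_s-h_{s+l})/\gamma$. Also $\sum_{i<j}(j-i)\le l^3/6$. The variance identity and the monotonicity of $h$ now give
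$$h_{s+l}\le\frac{2b^2}l+\frac l{6\gamma}(h_s-h_{s+l}),$$
that is,
$$h_{s+l}-\frac{2b^2}l\le\Big(1+\frac{6\gamma}l\Big)^{-1}\Big(h_s-\frac{2b^2}l\Big).$$

Suppose that $l\ge4$ and $h_s\le8b^2/l$. By Bernoulli's inequality, $\lceil l/(3\gamma)\rceil$ blocks reduce $h$ to at most $4b^2/l$. This takes at most $7l^2/(12\gamma)$ steps.

Apply this successively for $l=4,8,16,\dots$, starting from $h_0\le2b^2$. The stages up to $l$ take at most $l^2/\gamma$ steps in total. Hence $h_n\le4b^2/l$ for every power of two $l\le\sqrt{\gamma n}$; the cases $l=1,2$ follow from the bound on $h_0$. Taking the largest such $l$ proves the claim when $\gamma n\ge1$. When $\gamma n<1$, it follows from $h_n\le2b^2$. ∎

In particular, if $x^{r-1}$ has growth $(a,b)$, then the output of AMKMA satisfies
$$\|Tx^r-x^r\|\le\sqrt2\,a+4b\,(\gamma N)^{-1/4}.\tag{4.1}$$

We begin with prescribed weights.

**Theorem 4.2.** *Let $2\le r\le\frac1{12}\log_2N$. Take $M_k=1$ and $L_k=16\cdot64^{r-k}\lfloor64^{-r}N\rfloor$. Then AMKMA is a single $(N,r)$-scheme, and*
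$$\|Tx^r-x^r\|\le35\,\gamma^{-1/4}\,(5/6)^r\,D\,N^{-3/4}.$$

*Proof.* Define $L_r$ by the same formula. Then $N/8\le L_1\le N/4$, $L_{k+1}=L_k/64$ and $L_r\ge\sqrt N$. The number of evaluations is at most $N/3+\lceil N/4\rceil\le N$.

Let $b_k:=(5/6)^{k-1}\,2D/\sqrt{L_1}$. We claim that $x^k$ has growth $\big(b_k/(5\sqrt{L_{k+1}}),\,b_k\big)$ for $1\le k\le r-1$. Proposition 3.2 gives the case $k=1$. The induction step follows from (3.4), because
$$\frac18\Big(\frac15+1\Big)\le\frac15\cdot\frac56,\qquad\frac1{5\sqrt3}+\frac1{\sqrt2}\le\frac56.$$
Inserting the case $k=r-1$ into (4.1) completes the proof. ∎

We now let the algorithm choose its windows.

**Theorem 4.3.** *Let $2\le r\le\frac16\log_2N$ and $N^{2^{-r}}\le q\le N^{1/4}$. Put $\ell_k:=\max\{Nq^{-2^{k-1}},\sqrt N\}$. Take $L_1=\lceil N/8\rceil$ and*
$$L_k=\lceil8^{-k}\ell_k\rceil,\qquad M_k=\lceil4^{k-1}\ell_k/\ell_{k+1}\rceil,\qquad2\le k\le r-1.$$
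*Then AMKMA uses at most $N$ evaluations, has at most $2^{r^2}\sqrt N/q^2$ branches, and satisfies*
$$\|Tx^r-x^r\|\le2^{11}\gamma^{-1/4}\,\frac{qD}N.$$

*Proof.* Define $L_r$ by the same formula. We have $\ell_2=N/q^2$, $\ell_r=\sqrt N$ and $\ell_k^2\le N\ell_{k+1}$. The arguments of the ceilings are at least one, so rounding costs at most a factor two.

Hence $L_kM_k\le2^{-k}N$ for $2\le k\le r-1$, and the total number of evaluations is at most $7N/8+2\le N$. Moreover,
$$\prod_{k=2}^{r-1}M_k\le\frac{\ell_2}{\ell_r}\prod_{k=2}^{r-1}2^{2k-1}\le2^{r^2}\frac{\sqrt N}{q^2}.$$

Let $(a_k,b_k)$ be the growth of $x^k$ given by Proposition 3.2. Put $\rho_k:=a_{k-1}+b_{k-1}/\sqrt{L_k}$ for $2\le k\le r$. Then $\rho_2\le62qD/N$. For $2\le k\le r-1$, formula (3.4) gives $a_k=\rho_k$ and $b_k\le\rho_k\sqrt{L_k/M_k}$. Therefore
$$\rho_{k+1}\le\Big(1+\sqrt{\frac{L_k}{M_kL_{k+1}}}\Big)\rho_k\le(1+2^{3-k})\rho_k.$$
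Since $\prod_{k\ge2}(1+2^{3-k})<15$, we obtain $\rho_r\le930qD/N$. Finally, $L_r\le\sqrt N/8$, so the right-hand side of (4.1) is at most $\sqrt2\,\gamma^{-1/4}\rho_r$. ∎

**Remark 4.4.** The same bound holds in expectation if each window is chosen uniformly at random. Take $b_k=\sqrt{e_p}$ in the proof. Its conditional expectation is at most $\rho_k\sqrt{L_k/M_k}$ by Lemma 3.1 and Jensen's inequality, and the remaining estimates are linear.

## 5. Lower bound and the gain from adaptivity

This section proves the main result. "Piecewise affine" means continuous with finitely many affine pieces.

**Theorem 5.1.** *Let $\alpha\in(0,1)$ and let $N,r,M$ be positive integers. For every list of $M$ $(N,r)$-schemes there exist a finite-dimensional Euclidean space, a piecewise affine $\alpha$-averaged operator $T$ on it with $T0=0$, and a point $x^0$ with $\|x^0\|=1$, such that every scheme in the list satisfies*
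$$\|Tx^r-x^r\|>2^{-11}\alpha\,5^{-r}M^{-1/2}(N+1)^{-3/4}.$$

The idea is to study scalar quantities that an operator can record along the runs. We start with one that is nonzero at the output and make it vanish on one run after another. To remove a run, we split the quantity into two parts. They are essentially supported on the early and late portions of that run, and each accounts for about half of the value at the output. Their minimum is then small on the run but not at the output. The splitting point is computed from the weights, so the argument needs them to be prescribed.

### 5.1. Signals and their cost

Fix one $(N,r)$-scheme. Extend every run indefinitely, and add a run $r$ starting at the output. These extra points serve only the analysis.

A *signal* is a function $f:\{0,\dots,r\}\times\mathbb N\to\mathbb R$. Its restriction to $\{k\}\times\mathbb N$ is its value on run $k$. We write
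$$\operatorname{out}(f):=f(r,0),\qquad(Bf)(k,t):=f(k,t+1).$$

A *probe* consists of a finite-dimensional Euclidean space $X$, a point $x^0\in X$, and piecewise affine maps $U:X\to X$ and $\varphi:X\to\mathbb R$. We require $U0=0$, $\varphi(0)=0$ and
$$\|Ux-Ux'\|^2+|\varphi(x)-\varphi(x')|^2\le\|x-x'\|^2\qquad\text{for all }x,x'\in X.\tag{5.1}$$
Run the scheme on $T=(1-\alpha)I+\alpha U$ from $x^0$. The probe *records* the signal $f(k,t)=\varphi(T^tx^k)$. Define
$$[f]:=\inf\{\|x^0\|:\text{the probe records }f\},\qquad\|f\|_*:=\sup_{u\in\mathbb N}[B^uf],$$
with $\inf\varnothing=\infty$.

Finally, the *delay* $Gf$ of a signal $f$ is the signal $m$ determined by
$$\begin{aligned}m(0,0)&=0,\\ m(k,t+1)&=(1-\alpha)m(k,t)+\alpha f(k,t),\\ m(k,0)&=\sum_{i<k}\sum_{j\le n_i}w_{k,i,j}\,m(i,j)\qquad(k\ge1).\end{aligned}\tag{5.2}$$

**Lemma 5.2.** *The following hold.*

- $(i)$ *Both $[\cdot]$ and $\|\cdot\|_*$ are seminorms on the signals where they are finite. If $F:\mathbb R^n\to\mathbb R$ is piecewise affine and 1-Lipschitz with $F(0)=0$, then*
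$$\|F(f_1,\dots,f_n)\|_*^2\le\sum_{i=1}^n\|f_i\|_*^2.$$
- $(ii)$ *$\|Bf\|_*\le\|f\|_*$ and $\|Gf\|_*\le\|f\|_*$.*
- $(iii)$ *$\operatorname{out}(G^{N+1}f)=0$ for every signal $f$.*
- $(iv)$ *There is a signal $f$ with $\operatorname{out}(f)=1$ and $\|f\|_*\le\sqrt{N+1}$.*

*Proof.* $(i)$ For $c\ne0$, replace $U,\varphi,x^0$ by $cU(\cdot/c)$, $c\varphi(\cdot/c)$, $cx^0$. This multiplies all iterates and the recorded signal by $c$. Hence $[cf]=|c|[f]$.

Given probes for $f_1,\dots,f_n$, take their product and use $\varphi=F(\varphi_1,\dots,\varphi_n)$. Condition (5.1) holds. Since the weights are prescribed, the scheme acts on each factor separately. Therefore
$$[F(f_1,\dots,f_n)]^2\le\sum_i[f_i]^2.$$
Apply this to $F(s,s')=\sqrt\theta\,s+\sqrt{1-\theta}\,s'$ and the signals $f/\sqrt\theta$, $g/\sqrt{1-\theta}$. We get $[f+g]^2\le[f]^2/\theta+[g]^2/(1-\theta)$ for all $\theta\in(0,1)$, which gives the triangle inequality. These properties pass to $\|\cdot\|_*$ because $B$ commutes with pointwise operations.

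$(ii)$ The first inequality is immediate. Given a probe for $f$, define a probe on $X\times\mathbb R$ by
$$\tilde U(x,s)=(Ux,\varphi(x)),\qquad\tilde\varphi(x,s)=s,$$
with starting point $(x^0,0)$. It satisfies (5.1), and its last coordinate obeys (5.2). Thus $[Gf]\le[f]$. By (5.2),
$$B^{u+1}Gf=(1-\alpha)B^uGf+\alpha B^uf.$$
Induction on $u$ gives $[B^uGf]\le\|f\|_*$ for all $u$.

$(iii)$ Put $n_r:=0$. Call $(k,t)$ *used* if $t\le n_k$, and give it the depth $n_0+\dots+n_{k-1}+t$. Suppose that $f$ vanishes at all used pairs of depth less than $j$. Going through (5.2) in order shows that $Gf$ vanishes at all used pairs of depth at most $j$. The hypothesis is empty for $j=0$, and $(r,0)$ has depth at most $N$. This proves $(iii)$.

$(iv)$ On $\mathbb R^j$, take $U(s_1,\dots,s_j)=(0,s_1,\dots,s_{j-1})$, $\varphi(s)=s_j$ and $x^0=(1,\dots,1)$. Let $\mathbf 1$ be the constant signal. Since the weights sum to one, this probe records $f_j:=\mathbf1-G^j\mathbf1$. Hence $[f_j]\le\sqrt j$.

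With $f_0=0$, we have $Bf_j=(1-\alpha)f_j+\alpha f_{j-1}$ for $j\ge1$. So every $B^uf_{N+1}$ is a convex combination of $f_0,\dots,f_{N+1}$, and $\|f_{N+1}\|_*\le\sqrt{N+1}$. By $(iii)$, $\operatorname{out}(f_{N+1})=1$. ∎

We say that the scheme is *$\varepsilon$-accurate* if $\|Tx^r-x^r\|\le\varepsilon\|x^0\|$ for every probe. For such a scheme, signals vary slowly along the run of the output.

**Lemma 5.3.** *If the scheme is $\varepsilon$-accurate and $[f]<\infty$, then*
$$|\operatorname{out}(B^uf)-\operatorname{out}(f)|\le\varepsilon\sqrt{u/\alpha}\;[f],\qquad u\in\mathbb N.$$

*Proof.* Take a probe recording $f$. Convexity of the squared norm and (5.1) give
$$\alpha|\varphi(x)-\varphi(x')|^2\le\|x-x'\|^2-\|Tx-Tx'\|^2.$$
Apply this to $x=T^{t+1}x^r$ and $x'=T^tx^r$, and sum over $t$. We obtain
$$\alpha\sum_{t\ge0}|f(r,t+1)-f(r,t)|^2\le\|Tx^r-x^r\|^2\le\varepsilon^2\|x^0\|^2.$$
Now use the Cauchy–Schwarz inequality and take the infimum over probes. ∎

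### 5.2. Removing one run

Put
$$\sigma:=\big\lceil200\sqrt{N+1}/\alpha\big\rceil.$$

**Lemma 5.4.** *Suppose that the scheme is $\varepsilon$-accurate, and let $0\le k\le r$. Let $f$ vanish on all runs before $k$, with $\operatorname{out}(f)=1$ and $\|f\|_*\le K$, where*
$$\varepsilon K\sqrt{\sigma/\alpha}\le\tfrac1{128}.\tag{5.3}$$
*Then there is a signal $f'$ that vanishes on runs $0,\dots,k$, with $\operatorname{out}(f')=1$ and $\|f'\|_*\le5K$.*

*Proof.* *Step 1: smoothing.* By Lemma 5.2$(i)$, we may replace $f$ by $\min\{\max\{f,0\},1\}$. Set
$$y:=\frac1\sigma\sum_{u=0}^{\sigma-1}B^uf.$$
This signal vanishes on the runs before $k$, and
$$0\le y\le1,\qquad|By-y|\le\frac1\sigma,\qquad\|y\|_*\le K,\qquad\operatorname{out}(y)\ge1-\frac1{128}.\tag{5.4}$$
The last inequality follows from Lemma 5.3 and (5.3).

*Step 2: choosing the splitting point.* For $0\le i\le N+1$, put
$$u_i:=\lceil i/\alpha\rceil,\qquad m_i:=G^iB^{u_i}y.$$
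By Lemma 5.2, $\|m_i\|_*\le K$ and $\operatorname{out}(m_{N+1})=0$. On the other hand, $\operatorname{out}(m_0)=\operatorname{out}(y)>1/2$. Hence there are $j\le N$ and a convex combination $m$ of $m_j$ and $m_{j+1}$ such that
$$\operatorname{out}(m)=\tfrac12,\qquad\|m\|_*\le K.$$
Let $\tau:=j/\alpha$.

*Step 3: the signal $m$ on run $k$.* Suppose that a signal $h$ vanishes on the runs before $k$. By (5.2), so does $Gh$, and $(Gh)(k,0)=0$, whatever the weights are. Consequently,
$$(Gh)(k,t)=\sum_{l=1}^t\alpha(1-\alpha)^{l-1}h(k,t-l).$$
Let $S_i$ be a sum of $i$ independent geometric random variables on $\{1,2,\dots\}$, each with mean $1/\alpha$. Iterating the last formula gives
$$m_i(k,t)=\mathbb E\big[\,y(k,\,t+u_i-S_i)\,;\ S_i\le t\,\big].\tag{5.5}$$

The variable $S_i$ has mean $i/\alpha$ and variance $i(1-\alpha)/\alpha^2$. For $i\in\{j,j+1\}$, both $u_i$ and $\tau$ lie within $1/\alpha$ of this mean. Hence
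$$\max\{\mathbb E|S_i-u_i|,\ \mathbb E|S_i-\tau|\}\le\frac{2\sqrt{N+1}}\alpha\le\frac\sigma{100}.$$
We combine this with (5.4), (5.5) and Markov's inequality. If $t\le\tau-\sigma$, then
$$m_i(k,t)\le\mathbb P(S_i\le t)\le\tfrac1{100}.$$
If $t\ge\tau+\sigma$, then
$$y(k,t)-m_i(k,t)\le\mathbb P(S_i>t)+\frac{\mathbb E|S_i-u_i|}\sigma\le\tfrac1{50}.$$
Both estimates also hold for the convex combination $m$.

*Step 4: taking the minimum.* Define
$$g:=\min\{m,\ B^{2\sigma}(y-m)\}.$$
It vanishes on the runs before $k$. For every $t$, either $t\le\tau-\sigma$ or $t+2\sigma\ge\tau+\sigma$. By Step 3, it follows that $g\le1/50$ on all of run $k$.

Since $\|y-m\|_*\le2K$, Lemma 5.2 gives $\|g\|_*\le\sqrt5\,K$. Lemma 5.3 and (5.3) give
$$\operatorname{out}\big(B^{2\sigma}(y-m)\big)\ge\frac12-\frac1{128}-\frac{2\sqrt2}{128}\ge\frac{15}{32}.$$
Thus $\operatorname{out}(g)\ge15/32$.

The signal $g':=\max\{g-\frac1{50},0\}$ therefore vanishes on runs $0,\dots,k$, and
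$$\|g'\|_*\le\sqrt5\,K,\qquad\operatorname{out}(g')\ge\frac{15}{32}-\frac1{50}>\frac1{\sqrt5}.$$
Taking $f':=g'/\operatorname{out}(g')$ completes the proof. ∎

*Proof of Theorem 5.1.* First let $M=1$, and put $\varepsilon:=2^{-11}\alpha5^{-r}(N+1)^{-3/4}$. Suppose that the scheme is $\varepsilon$-accurate. Since $\sigma\le201\sqrt{N+1}/\alpha$, for $0\le k\le r$ we have
$$\varepsilon\cdot5^k\sqrt{N+1}\cdot\sqrt{\sigma/\alpha}\le2^{-11}\sqrt{201}<\tfrac1{128}.$$
Start from the signal in Lemma 5.2$(iv)$, and apply Lemma 5.4 for $k=0,1,\dots,r$ with $K=5^k\sqrt{N+1}$. The final signal vanishes on run $r$ but equals one at $(r,0)$. This is a contradiction.

Hence some probe satisfies $\|Tx^r-x^r\|>\varepsilon\|x^0\|$. Its starting point is nonzero, since otherwise all iterates vanish. We rescale it to have norm one.

For general $M$, take such an operator for each scheme in the list. Rescale each so that its starting point has norm $M^{-1/2}$, and form the product. The resulting starting point has norm one. Every scheme acts on the factors separately, and its residual exceeds $\varepsilon M^{-1/2}$ on its own factor. ∎

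### 5.3. Separation of adaptive and prescribed weights

We now combine the lower and upper bounds.

**Theorem 5.5.** *Fix $\alpha\in(0,1)$. There are constants $c,C>0$, depending only on $\alpha$, such that the following hold.*

- $(i)$ *If $2\le r\le\frac1{12}\log_2N$, then*
$$c\,5^{-r}N^{-3/4}\le E_\alpha(N,r,1)\le C\,(5/6)^rN^{-3/4}.$$
- $(ii)$ *If $2\le r\le\frac1{12}\log_2N$ and $1\le M\le N^{1/2-2^{1-r}}$, then*
$$c\,5^{-r}M^{-1/2}N^{-3/4}\le E_\alpha(N,r,M)\le C\,2^{r^2/2}M^{-1/2}N^{-3/4}.$$
- $(iii)$ *If $E_\alpha(N,r,M)\le A/N$, then*
$$\log_2M+r\log_225\ge\tfrac12\log_2N-2\log_2(A/c).$$
- $(iv)$ *For all sufficiently large $N$, AMKMA attains residual at most $CD/N$ with $r=\lceil\log_2\log_2N\rceil$ runs and at most $\frac12\log_2N+r^2$ bits of adaptivity.*

*Proof.* The lower bounds in $(i)$ and $(ii)$, and item $(iii)$, follow from Theorem 5.1. The upper bound in $(i)$ is Theorem 4.2, which also gives the upper bound in $(ii)$ when $M<2^{r^2}$.

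If $M\ge2^{r^2}$, put $q:=(2^{r^2}\sqrt N/M)^{1/2}$. Then $N^{2^{-r}}\le q\le N^{1/4}$. Theorem 4.3 gives a method with at most $M$ branches and the required residual.

For $(iv)$, note that $N^{2^{-r}}\le2$, and apply Theorem 4.3 with $q=2$. ∎

Taking $M=1$ in $(iii)$ shows that prescribed weights need $\frac14\log_5N-O(1)$ runs to reach the order $1/N$. Taking $r=o(\log N)$ shows that at least $(\frac12-o(1))\log_2N$ bits are needed, and $(iv)$ matches this number.

## 6. Conclusion

We have shown that adaptive weights improve the worst-case exponent of multi-step KM algorithms when restarts are few. With any fixed number $r\ge2$ of runs, the best exponent for prescribed real weights is exactly $3/4$. Choosing among $M\le N^{1/2-2^{1-r}}$ schedules improves the residual by a factor of order $\sqrt M$ and no more. For the order $O(1/N)$, adaptivity lowers the number of runs from at least logarithmic to doubly logarithmic.

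The lower bound concerns the class of all $\alpha$-averaged operators, with the relaxation held fixed inside the runs. It does not cover runs with varying relaxation, or special subclasses such as proximal gradient operators. Nor does it restrict methods with a continuum of branches, such as TKMA itself. The constants have not been optimized, and Theorem 5.5$(i)$ only places the gain from one more prescribed restart between the factors $1/5$ and $5/6$.
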